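\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{ex}{Example}[section]
\def\R{\mathbb{R}}
\def\cL{\mathcal{L}}
\def\cF{\mathcal{F}}
\def\cS{\mathcal{S}}
\def\cM{\mathcal{M}}
\def\cN{\mathcal{N}}
\def\bx{{\bar x}}
\def\by{{\bar y}}
\def\bl{{\bar\lambda}}

\title{A short proof of the subdifferential estimates\\ for the maximal value function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guo, Ye and Zhang estimated the Fr\'echet, limiting and horizon subdifferentials of the value function of a parametric concave maximization problem without forming a convex hull over the solution set. Their proof passes to the limit in the multipliers of the Wolfe dual. We give a shorter proof of the whole theorem in which no such limit occurs. The parameter gradient of the Lagrangian is affine on the solution set, so under restricted sup-compactness every Fr\'echet subgradient is such a gradient at a single solution. The limiting and horizon estimates then follow together. They hold with the dual multiplier equal to zero, for $C^1$ data, and without a constraint qualification on the dual system.
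\end{abstract}

\section{Introduction}

Optimality conditions for minimax, bilevel and robust programs depend on how an optimal value responds to a change of parameters. We study this question for the problem
\[
(P_x)\qquad \max_y\ f(x,y)\quad{\rm s.t.}\quad y\in\cF(x):=\{y\in\R^m: g(x,y)\le0\},
\]
with data $f:\R^{n+m}\to\R$ and $g:\R^{n+m}\to\R^q$. Its maximal value function, solution map and Lagrangian are
\begin{gather*}
V(x):=\sup_{y\in\cF(x)}f(x,y),\qquad \cS(x):=\{y\in\cF(x):f(x,y)=V(x)\},\\
\cL(x,y,\lambda):=f(x,y)-g(x,y)^\top\lambda,
\end{gather*}
where $\sup\emptyset=-\infty$. \emph{Throughout, $f$ and $g$ are $C^1$, and $-f(x,\cdot)$ and all $g_i(x,\cdot)$ are convex for every $x$ in an open neighborhood $U$ of a reference point $\bx$.}

Directional derivatives of value functions are a classical subject (e.g., Danskin \cite{Danskin}, Gol'shtein \cite{Golshtein}, Gauvin and Dubeau \cite{GD}), and so are subdifferentials of minimal value functions (e.g., Clarke \cite{Clarke}, Mordukhovich et al.\ \cite{MNY}). Transferring the latter results to $V$ by a change of sign requires Lipschitz continuity and produces a convex hull over $\cS(\bx)$. The main theorem of Guo, Ye and Zhang \cite[Theorem 3.3]{GYZ}, restated as Theorem \ref{main} below, avoids both drawbacks.

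The proof in \cite{GYZ}, the only one known to us, runs as follows. A Fr\'echet subgradient $\xi^k$ at a point $x^k$ near $\bx$ is written as $\nabla_x\cL+\nabla^2_{xy}\cL\,u^k$, where $u^k$ is a multiplier for the constraints of the Wolfe dual (Wolfe \cite{Wolfe}). The vectors $u^k$ need not be bounded. They are controlled by a second stable constraint qualification, imposed on the dual system. The limit is then taken once for the limiting subdifferential and again, after rescaling, for the horizon subdifferential.

We show that the vectors $u^k$ are unnecessary. If the solution $y^k$ is chosen \emph{after} the subgradient, then
\begin{equation}\label{idea}
\xi^k=\nabla_x\cL(x^k,y^k,\lambda^k)
\end{equation}
with $y^k$ in a fixed ball, for any prescribed multiplier $\lambda^k$ of $(P_{x^k})$. This simplifies the proof in two ways.
\begin{itemize}
\item[(i)] The limiting estimate follows from \eqref{idea} by continuity. Second derivatives, the dual multipliers and the constraint qualification that controls them all disappear.
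\item[(ii)] The horizon estimate needs no argument of its own, since \eqref{idea} does not allow $\xi^k$ to escape to infinity.
\end{itemize}
The remaining assertion of the theorem, the Fr\'echet estimate, assumes no compactness. There we keep the weak duality idea of \cite{GYZ}. A smooth minorant replaces their nonsmooth perturbation and its limit, which leaves one application of the Karush--Kuhn--Tucker (KKT) conditions.

Formula \eqref{idea} has two ingredients, and both have antecedents. One is the classical envelope inequality for saddle points (Danskin \cite{Danskin}, Gol'shtein \cite{Golshtein}, Milgrom and Segal \cite{MS}). The other is the convexity of the set of parameter gradients over the solution set. Bernhard and Rapaport \cite{BR} used such convexity to remove the convex hull from Danskin's formula for convex-concave functions on a fixed set. Zemkoho \cite[Theorem 3.1]{Zemkoho} extended this to parameter-dependent constraints, assuming convex-concave data, a compact feasible graph and linearly independent active gradients. Qin and Li \cite[Section 13]{QL} also combine this convexity with Danskin's formula, for functions concave in the inner variable. Our contribution is to apply the two facts to the Lagrangian with a frozen multiplier, at the level of Fr\'echet subgradients, where neither Lipschitz continuity of $V$ nor uniqueness of the multiplier is needed. Both facts are proved below.

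Section \ref{sec:pre} collects definitions and elementary facts. Section \ref{sec:sub} proves the theorem and draws some consequences. Section \ref{sec:minimax} gives an application to minimax problems, and Section \ref{sec:con} contains closing remarks.

\section{Preliminaries and preliminary results}\label{sec:pre}

\subsection{Basic notation}

We write $a\perp b$ for $a^\top b=0$. The symbol $\nabla$ denotes the transposed Jacobian, so that $\nabla_yg\in\R^{m\times q}$ and $\nabla^2_{xy}\cL\in\R^{n\times m}$.

\subsection{Variational analysis}

Let $\varphi:\R^n\to[-\infty,\infty]$ be finite at $x$. The Fr\'echet subdifferential $\widehat\partial\varphi(x)$ consists of all $\xi$ such that
\[
\varphi(x')\ge\varphi(x)+\xi^\top(x'-x)+o(\|x'-x\|).
\]
If it is nonempty, then $\varphi$ is lower semi-continuous at $x$. Now consider sequences with
\[
x^k\to x,\qquad \varphi(x^k)\to\varphi(x),\qquad \xi^k\in\widehat\partial\varphi(x^k).
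\]
The limiting subdifferential $\partial\varphi(x)$ is the set of all limits of such $\xi^k$. The horizon subdifferential $\partial^\infty\varphi(x)$ is the set of all limits of $t_k\xi^k$ with $t_k\downarrow0$.

We use the following standard description of Fr\'echet subgradients (Rockafellar and Wets \cite[Proposition 8.5]{RW}). If $\xi\in\widehat\partial\varphi(x)$, then near $x$ there is a $C^1$ function $h$ with
\begin{equation}\label{minorant}
h\le\varphi,\qquad h(x)=\varphi(x),\qquad \nabla h(x)=\xi.
\end{equation}

\subsection{Multipliers and constraint qualifications}

Put
\[
\cM(\beta,x,y):=\{\lambda:\ \nabla_yg(x,y)\lambda=\beta,\ \ 0\le-g(x,y)\perp\lambda\ge0\}.
\]
The set of KKT multipliers of $(P_x)$ at $y$ is $\Sigma(x,y):=\cM(\nabla_yf(x,y),x,y)$. The next facts are standard.

\begin{lema}\label{basic}
{\rm(i)} If $x\in U$, $\lambda\ge0$ and $\nabla_y\cL(x,y,\lambda)=0$, then $y$ maximizes $\cL(x,\cdot,\lambda)$ on $\R^m$ and $V(x)\le\cL(x,y,\lambda)$.

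{\rm(ii)} If $x\in U$ and $\cS(x)\ne\emptyset$, then $\Sigma(x,y)$ is the same set, denoted by $\Sigma(x)$, for all $y\in\cS(x)$. For $\lambda\in\Sigma(x)$ we have $\cL(x,\cdot,\lambda)\le V(x)$ on $\R^m$, with equality on $\cS(x)$.

{\rm(iii)} If $y^k\in\cS(x^k)$, $(x^k,y^k)\to(x,y)$ and $\liminf_kV(x^k)\ge V(x)$, then $y\in\cS(x)$.
\end{lema}

\begin{proof}
(i) The function $\cL(x,\cdot,\lambda)$ is concave, and it majorizes $f(x,\cdot)$ on $\cF(x)$.

(ii) Let $y,y'\in\cS(x)$ and $\lambda\in\Sigma(x,y)$. By (i), the maximum of $\cL(x,\cdot,\lambda)$ is $\cL(x,y,\lambda)=V(x)$. Hence $V(x)=f(x,y')\le\cL(x,y',\lambda)\le V(x)$. So $g(x,y')^\top\lambda=0$ and $y'$ is also a maximizer, which gives $\lambda\in\Sigma(x,y')$.

(iii) By continuity, $y\in\cF(x)$ and $f(x,y)=\lim_kV(x^k)\ge V(x)$.
\end{proof}

A constraint qualification (CQ) at a feasible point of a $C^1$ system is any condition which ensures that the KKT conditions hold there whenever the point is a local optimizer of a $C^1$ objective subject to the system.

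\begin{defi}[{Stable parametric CQ, \cite[Definition 2.3]{GYZ}}]\label{stable}
A condition on the constraints of $(P_x)$ is a stable parametric CQ at $\by\in\cF(\bx)$ if it has two properties.
\begin{itemize}
\item[(a)] It persists at all $(x,y)$ near $(\bx,\by)$ with $y\in\cF(x)$, and it yields $\Sigma(x,y)\ne\emptyset$ when $y$ is a local solution of $(P_x)$.
\item[(b)] Whenever $(\beta^k,x^k,y^k)\to(\bar\beta,\bx,\by)$ and the sets $\cM(\beta^k,x^k,y^k)$ are nonempty, one can choose $\lambda^k$ in these sets so that a subsequence converges to a point of $\cM(\bar\beta,\bx,\by)$.
\end{itemize}
\end{defi}

A \emph{stable CQ} is the analogous notion for a system of equalities and inequalities without a parameter \cite[Definition 2.4]{GYZ}. It occurs in the statement of Theorem \ref{main}, but we never use it.

\section{The subdifferential of the maximal value function}\label{sec:sub}

\begin{defi}[{Restricted sup-compactness, \cite[Definition 3.2]{GYZ}}]\label{rsc}
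Restricted sup-compactness holds at $\bx$ if $V(\bx)$ is finite and there are $\epsilon,\delta>0$ and a compact set $K$ such that
\[
\|x-\bx\|<\delta,\quad V(x)>V(\bx)-\epsilon\quad\Longrightarrow\quad\cS(x)\cap K\ne\emptyset.
\]
Since $K$ may be enlarged, we always take it to be a closed ball.
\end{defi}

The constraints of the Wolfe dual form the following system in $(x,y,\lambda)$:
\begin{equation}\label{dual}
\nabla_y\cL(x,y,\lambda)=0,\qquad\lambda\ge0.
\end{equation}
For $C^2$ data and $r\in\{0,1\}$, let $\Xi^r(\bx,y,\lambda)$ be the set of all $u\in\R^m$ such that
\[
\nabla^2_{yy}\cL(\bx,y,\lambda)u=0,\qquad 0\le-\nabla_yg(\bx,y)^\top u-rg(\bx,y)\perp\lambda\ge0.
\]

\begin{thm}[{Guo, Ye and Zhang \cite[Theorem 3.3]{GYZ}}]\label{main}
Let $f$ and $g$ be $C^2$.

{\rm(i)} If $\by\in\cS(\bx)$, $\bl\in\Sigma(\bx,\by)$ and a CQ holds for \eqref{dual} at $(\bx,\by,\bl)$, then
\begin{equation}\label{frechet}
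\widehat\partial V(\bx)\subseteq\{\nabla_x\cL(\bx,\by,\bl)+\nabla^2_{xy}\cL(\bx,\by,\bl)u:\ u\in\Xi^1(\bx,\by,\bl)\}.
\end{equation}

{\rm(ii)} Assume restricted sup-compactness at $\bx$, a stable parametric CQ at every $y\in\cS(\bx)$, and a stable CQ for \eqref{dual} at every $(\bx,y,\lambda)$ with $y\in\cS(\bx)$ and $\lambda\in\Sigma(\bx,y)$. Then, with unions over all these pairs $(y,\lambda)$,
\begin{align}
\partial V(\bx)&\subseteq\bigcup_{y,\lambda}\{\nabla_x\cL(\bx,y,\lambda)+\nabla^2_{xy}\cL(\bx,y,\lambda)u:\ u\in\Xi^1(\bx,y,\lambda)\},\label{limiting}\\
\partial^\infty V(\bx)&\subseteq\bigcup_{y,\lambda}\{\nabla^2_{xy}\cL(\bx,y,\lambda)u:\ u\in\Xi^0(\bx,y,\lambda)\}.\label{horizon}
\end{align}
\end{thm}

The two parts are proved independently in the next two subsections.

\subsection{The case of the Fr\'echet subdifferential}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Let $\xi\in\widehat\partial V(\bx)$, and let $h$ be a minorant of $V$ at $\bx$ as in \eqref{minorant}. By Lemma \ref{basic}(i), every solution of \eqref{dual} with $x$ near $\bx$ satisfies $\cL(x,y,\lambda)\ge V(x)\ge h(x)$, with equality at $(\bx,\by,\bl)$. This point is therefore a local minimizer of the $C^1$ function $\cL-h$ subject to \eqref{dual}. By the CQ, the KKT conditions hold with a multiplier $u$ for the equation in \eqref{dual}. Their components in $x$, $y$ and $\lambda$, evaluated at $(\bx,\by,\bl)$, are
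\[
\xi=\nabla_x\cL+\nabla^2_{xy}\cL\,u,\qquad\nabla^2_{yy}\cL\,u=0,\qquad0\le-g-\nabla_yg^\top u\perp\bl\ge0.
\]
This is \eqref{frechet}.
\end{proof}

\subsection{The case of the limiting and horizon subdifferentials}

\begin{lema}\label{key}
Let $x\in U$, let $K$ be a closed ball that meets $\cS(x)$, and let $\lambda\in\Sigma(x)$.

{\rm(i)} The map $\nabla_x\cL(x,\cdot,\lambda)$ is affine on the closed convex set $\cS(x)$. Hence
\[
G:=\{\nabla_x\cL(x,y,\lambda):\ y\in\cS(x)\cap K\}
\]
is compact and convex.

{\rm(ii)} If $K$ meets $\cS(x')$ for all $x'$ near $x$, then $\widehat\partial V(x)\subseteq G$.
\end{lema}

\begin{proof}
Write $\ell:=\cL(\cdot,\cdot,\lambda)$.

(i) Let $y,y'\in\cS(x)$ and $s\in[0,1]$. The function
\[
\ell(\cdot,sy+(1-s)y')-s\,\ell(\cdot,y)-(1-s)\,\ell(\cdot,y')
\]
is nonnegative on $U$ by concavity, and it vanishes at $x$ by Lemma \ref{basic}(ii). So its gradient at $x$ is zero, which is the assertion.

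(ii) Let $\xi\in\widehat\partial V(x)$ and $d\in\R^n$. Take $t_j\downarrow0$, $x^j:=x+t_jd$ and $y^j\in\cS(x^j)\cap K$. Along a subsequence $y^j\to y$. Since $V$ is lower semi-continuous at $x$, Lemma \ref{basic}(iii) gives $y\in\cS(x)\cap K$. We have $V(x^j)=f(x^j,y^j)\le\ell(x^j,y^j)$ by feasibility, and $\ell(x,y^j)\le V(x)$ by Lemma \ref{basic}(ii). The mean value theorem now gives
\begin{equation}\label{envelope}
V(x^j)-V(x)\le\ell(x^j,y^j)-\ell(x,y^j)=t_j\nabla_x\ell(x,y)^\top d+o(t_j).
\end{equation}
The left side is at least $t_j\xi^\top d+o(t_j)$. Thus $\xi^\top d\le\max_{v\in G}v^\top d$ for every $d$, and $\xi\in G$ by (i) and the separation theorem.
\end{proof}

The next result needs neither second derivatives nor any hypothesis on \eqref{dual}.

\begin{thm}\label{first}
Assume restricted sup-compactness at $\bx$ and a stable parametric CQ at every $y\in\cS(\bx)$. Then
\[
\partial V(\bx)\subseteq\{\nabla_x\cL(\bx,y,\lambda):\ y\in\cS(\bx),\ \lambda\in\Sigma(\bx)\},\qquad\partial^\infty V(\bx)\subseteq\{0\}.
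\]
\end{thm}

\begin{proof}
Let $x^k\to\bx$, $V(x^k)\to V(\bx)$ and $\xi^k\in\widehat\partial V(x^k)$. Take $\epsilon,\delta,K$ from Definition \ref{rsc}. For large $k$ we have $x^k\in U$, $\|x^k-\bx\|<\delta$ and $V(x^k)>V(\bx)-\epsilon$. These conditions also hold near $x^k$, because $V$ is lower semi-continuous at $x^k$. So $K$ meets $\cS(x')$ for all $x'$ near $x^k$.

We pass to subsequences without relabeling. Choose $\hat y^k\in\cS(x^k)\cap K$ converging to a point $\hat y$, which lies in $\cS(\bx)$ by Lemma \ref{basic}(iii). Definition \ref{stable} at $\hat y$, with $\beta^k=\nabla_yf(x^k,\hat y^k)$, provides $\lambda^k\in\Sigma(x^k)$ converging to some $\lambda\in\Sigma(\bx)$. By Lemma \ref{key}(ii),
\[
\xi^k=\nabla_x\cL(x^k,y^k,\lambda^k)\quad\text{for some }y^k\in\cS(x^k)\cap K.
\]
As before we may assume $y^k\to y\in\cS(\bx)$, so that $\xi^k\to\nabla_x\cL(\bx,y,\lambda)$.

Consequently, if the original sequence satisfies $\xi^k\to\xi$, then $\xi=\nabla_x\cL(\bx,y,\lambda)$. If it satisfies $t_k\xi^k\to\xi$ with $t_k\downarrow0$, then $\xi=0$.
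\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
The sets $\cS(\bx)$ and $\Sigma(\bx)$ are nonempty by Definitions \ref{rsc} and \ref{stable}(a). For $y\in\cS(\bx)$, $\lambda\in\Sigma(\bx)$ and $r\in\{0,1\}$ we have $0\in\Xi^r(\bx,y,\lambda)$. So Theorem \ref{first} gives \eqref{limiting} and \eqref{horizon} with $u=0$.
\end{proof}

\subsection{Consequences and examples}

The proof of Theorem \ref{main} is complete, and the rest of the paper records by-products. The first identifies a dual multiplier $u$ as a displacement between two solutions.

\begin{cor}
In Theorem \ref{main}(i), the CQ for \eqref{dual} may be replaced by restricted sup-compactness at $\bx$. One can then take $u=y-\by$ with $y\in\cS(\bx)$.
\end{cor}

\begin{proof}
Let $\xi\in\widehat\partial V(\bx)$. Then $V$ is lower semi-continuous at $\bx$, so Lemma \ref{key}(ii) applies and gives $\xi=\nabla_x\cL(\bx,y,\bl)$ with $y\in\cS(\bx)$. Put $u=y-\by$. On the segment from $\by$ to $y$, the map $\nabla_x\cL(\bx,\cdot,\bl)$ is affine, while $\nabla_y\cL(\bx,\cdot,\bl)$ and $g(\bx,\cdot)^\top\bl$ vanish. Differentiating along the segment gives, at $(\bx,\by,\bl)$,
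\[
\xi=\nabla_x\cL+\nabla^2_{xy}\cL\,u,\qquad\nabla^2_{yy}\cL\,u=0,\qquad(g+\nabla_yg^\top u)^\top\bl=0.
\]
Finally, $g(\bx,\by)+\nabla_yg(\bx,\by)^\top u\le g(\bx,y)\le0$ by convexity. Hence $u\in\Xi^1(\bx,\by,\bl)$.
\end{proof}

The second removes all hypotheses involving \eqref{dual} or $\Xi^0$ from the Lipschitz criterion in \cite[Corollary 3.3]{GYZ}.

\begin{cor}
Under the assumptions of Theorem \ref{first}, if $V$ is lower semi-continuous at $\bx$, then it is Lipschitz continuous near $\bx$.
\end{cor}

\begin{proof}
For all $x$ near $\bx$ the ball $K$ meets $\cS(x)$, and so $V(x)$ is finite. If the claim fails, there are $x^k,z^k\to\bx$ with $V(z^k)-V(x^k)>k\|z^k-x^k\|$. As in the proof of Theorem \ref{first}, Lemma \ref{basic}(iii) and Definition \ref{stable} give convergent multipliers $\lambda^k\in\Sigma(x^k)$ along a subsequence. For $y^k\in\cS(z^k)\cap K$ we obtain
\[
V(z^k)-V(x^k)\le\cL(z^k,y^k,\lambda^k)-\cL(x^k,y^k,\lambda^k)=O(\|z^k-x^k\|),
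\]
a contradiction.
\end{proof}

Theorem \ref{first} can be strictly sharper than Theorem \ref{main}(ii).

\begin{ex}
Let $f(x,y)=xy-y^4/4$, $g\equiv-1$ and $\bx=0$. Then $\cS(x)=\{x^{1/3}\}$ and $V(x)=\frac34|x|^{4/3}$. All assumptions of Theorem \ref{main} hold, but $\Xi^0(0,0,0)=\Xi^1(0,0,0)=\R$, and the right sides of \eqref{limiting} and \eqref{horizon} both equal $\R$. Theorem \ref{first} bounds both subdifferentials by $\{0\}$, which is exact.
\end{ex}

Without compactness the second-order term cannot be removed, even by changing the solution. This is why Theorem \ref{main}(i) has its own proof.

\begin{ex}
Let $f(x,y)=xy_1-(\max\{0,e^{-y_2}-y_1\})^3$, $g\equiv-1$ and $\bx=0$. Taking $y_1=0$ and $y_2\to\infty$ shows that $V\ge0=V(0)$, so $0\in\widehat\partial V(0)$. For $y$ near the solution $\by=(2,0)$ the system \eqref{dual} is affine, so Theorem \ref{main}(i) applies. However, $\nabla_x\cL=y_1>0$ on all of $\cS(0)=\{y:y_1\ge e^{-y_2}\}$.
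\end{ex}

\section{Necessary optimality conditions for minimax problems}\label{sec:minimax}

Let $X\subseteq\R^n$ be closed, and consider
\[
\min_{x\in X}\ \max_{y\in\cF(x)}f(x,y).
\]
Let $\cN_X(\bx)$ be the limiting normal cone to $X$ at $\bx\in X$. Let $T$ be the tangent cone there, that is, the closed cone of all limits of vectors $d^j$ with $\bx+t_jd^j\in X$ and $t_j\downarrow0$. We need two facts from Rockafellar and Wets \cite[Proposition 6.27(a) and Theorem 8.15]{RW}. First, $\cN_T(0)\subseteq\cN_X(\bx)$. Second, if a Lipschitz function $\sigma$ attains its minimum over a closed set $C$ at $c$, then $0\in\partial\sigma(c)+\cN_C(c)$.

\begin{thm}\label{minimax}
Let $\bx$ be a local minimizer of $V$ on $X$ at which restricted sup-compactness holds. Then for every $\bl\in\Sigma(\bx)$ there is $\by\in\cS(\bx)$ such that
\[
0\in\nabla_x\cL(\bx,\by,\bl)+\cN_X(\bx),\quad\nabla_y\cL(\bx,\by,\bl)=0,\quad0\le-g(\bx,\by)\perp\bl\ge0.
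\]
\end{thm}

\begin{proof}
Let $G$ be the set in Lemma \ref{key} for $\bx$, $\bl$ and the ball $K$ of Definition \ref{rsc}. Put $\sigma(d):=\max_{v\in G}v^\top d$. Since $G$ is compact and convex, $\partial\sigma(0)=G$.

Given $d\in T$, take $x^j=\bx+t_jd^j\in X$ with $d^j\to d$ and $t_j\downarrow0$. For large $j$ we have $V(x^j)\ge V(\bx)$, so there is $y^j\in\cS(x^j)\cap K$. By Lemma \ref{basic}(iii), a subsequence converges to some $y\in\cS(\bx)\cap K$. As in \eqref{envelope},
\[
0\le V(x^j)-V(\bx)\le t_j\nabla_x\cL(\bx,y,\bl)^\top d+o(t_j),
\]
and hence $\sigma(d)\ge0$. Thus the origin minimizes $\sigma$ over $T$, and $0\in G+\cN_T(0)\subseteq G+\cN_X(\bx)$. This gives $\by$ and the first condition. The other two follow from Lemma \ref{basic}(ii).
\end{proof}

Under our standing convexity assumption on $U$, Theorem \ref{minimax} yields the stationarity system of \cite[Theorem 4.4]{GYZ} with $\bar u=0$. The existence of one multiplier at $\bx$ takes the place of all the CQs there. For convex $X$, a compact inner domain and a lower semi-continuous value function, Cao et al.\ \cite[Theorem 3.11]{CZZZ} obtain an enhanced form of the first-order system, for some multiplier, by penalization under a Polyak--\L{}ojasiewicz type CQ.

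\section{Concluding remarks}\label{sec:con}

We proved all three estimates of Guo, Ye and Zhang without taking limits of dual multipliers. Concavity in $y$ for all nearby parameters makes $\nabla_x\cL$ affine on the solution set, and this alone removes the convex hull from the limiting estimate. The Wolfe dual is used only for the Fr\'echet estimate in the absence of compactness.

\end{document}
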